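# Necessity and optimality of Bayesian joint variable and graph modeling in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse probit regression with predictors that follow an unknown Gaussian graphical model, and ask whether a Bayesian analysis has to model the coefficients and the graph jointly. We show that it does, even when nothing is assumed about how the active variables sit in the graph. Suppose there are $s$ active variables, the maximum degree is $d$, and $p\ge n^5$. For every prior under which the coefficients are independent of the precision matrix, a uniformly consistent posterior has worst-case error of order at least $\{(s\wedge d)\log p/n\}^{1/2}$ in a single coefficient. The same obstruction applies to weakly coupled Markov random field priors. We then construct a joint prior, not depending on the data, whose posterior attains the minimax rate $(\log p/n)^{1/2}$ for all coefficients simultaneously and satisfies a uniform Bernstein–von Mises theorem for a prespecified one. No minimum signal condition is needed. In a suitable sparsity range, the cost of separate modeling in the maximum norm is therefore exactly of order $(s\wedge d)^{1/2}$.

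## 1 Introduction

In imaging and genomic studies, a response is often regressed on far more predictors than there are subjects. Bayesian methods handle this by placing a sparsity or shrinkage prior on the coefficient vector $\beta$, and their selection, contraction and asymptotic normality have been studied extensively (Narisetty and He, 2014; Castillo et al., 2015; Li and Lu, 2026). Most of these priors make no reference to the distribution of the predictors. Any model for the predictors then cancels from the posterior of $\beta$. We call such a prior *separate*.

A second line of work links the coefficients to a network among the predictors. Li and Zhang (2010) used a Markov random field (MRF) prior on a given graph, and Peterson et al. (2016) learned the graph together with the regression. Cao and Lee (2022) developed a scalable joint method for probit regression and proved joint selection consistency. Their simulations favor joint over separate inference. In their theory, however, the MRF coupling tends to zero, and the conclusions hold equally when it is exactly zero. This leaves a basic question: can a joint model do something that no separate prior can do?

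Related questions have a long history in causal inference. Robins and Ritov (1997) and Ritov et al. (2014) gave problems in which every prior that ignores the design distribution fails. In those problems no estimator succeeds without outside information about that distribution, so the argument does not apply to a sparse network that can be learned from the sample. For learnable designs, the known failures concern particular priors. Hahn et al. (2018) described regularization-induced confounding. Linero (2024) showed that independent ridge, spike and slab, and Gaussian process priors all but exclude confounding a priori, and computed the resulting bias for ridge regression. Such results leave open whether a better separate prior would remove the bias.

Several remedies are available for a prespecified target. Frequentist ones include debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014) and double selection (Belloni et al., 2014). Bayesian ones tie the outcome model to the exposure model (Wang et al., 2012; Hahn et al., 2018; Ray and van der Vaart, 2020; Linero, 2024; DiTraglia and Liu, 2025). Yang (2019) and Castillo et al. (2024) proved Bernstein–von Mises theorems for prespecified coordinates in sparse linear regression, using priors built from the observed design.

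In this paper we prove a lower bound that holds for all separate priors, in a model where the network is easy to learn. Suppose that one predictor is a noisy average of $k$ others, each of which has a small effect on the response. We show that a separate posterior behaves as though these $k$ confounders had not been measured, unless it already makes a large error of another kind. We then give a joint prior in which a variable may enter either alone or together with its neighborhood in the graph. One posterior then corrects all $p$ coefficients at once. Together, these results identify the optimal rates with and without joint modeling. To our knowledge, no such separation was previously known for a learnable design distribution.

Section 2 describes the model and priors, and Section 3 outlines posterior computation. Section 4 states the results, and Section 5 discusses their scope. Proofs are in Appendix A.

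## 2 Model Specification

We observe independent pairs $(Y_i,X_i)$, $1\le i\le n$, with
$$
Y_i=\mathbb 1(Z_i\ge 0),\qquad Z_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim N_p(0,\Omega^{-1}), \tag{1}
$$
where $\varepsilon_i\sim N(0,1)$ is independent of $X_i$. Let $X$ be the $n\times p$ design matrix, $\hat\Sigma=X^TX/n$, and $L_n(\beta)$ the log-likelihood of $Y$ given $X$. The graph $G$ of $\Omega$ records its nonzero off-diagonal entries, and we identify $G$ with its adjacency matrix.

Fix $B\ge2$ and $0<\epsilon_0\le 1/4$. The parameter space $\Theta$ consists of all $(\beta,\Omega)$ such that

- $\beta$ has at most $s$ nonzero entries and $\|\beta\|_2\le B$;
- the eigenvalues of $\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$;
- $G$ has maximum degree at most $d$ and at most $g$ edges.

Nonzero entries may be arbitrarily small, and no relation between $\beta$ and $G$ is imposed.

### 2.1 Separate priors and MRF priors

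Let $\Pi$ be any probability measure on $\mathbb R^p$. It may depend on $n$, $p$ and the constants defining $\Theta$, but not on the data. For a threshold $\eta\ge0$, put $\gamma_j=\mathbb 1(|\beta_j|>\eta)$ and identify $\gamma$ with its support. For $b\ge0$, define
$$
\Pi_{b,G}(d\beta\mid Y,X)\ \propto\ \exp\{L_n(\beta)+b\,\gamma^TG\gamma\}\,\Pi(d\beta). \tag{2}
$$
When $b=0$ we write $\Pi_0$. This is the posterior of $\beta$ whenever $\beta$ and $\Omega$ are independent a priori. It covers spike and slab, horseshoe and nonlocal priors, with arbitrary hyperpriors.

When $b>0$ and $\eta=0$, (2) is the posterior under an MRF prior conditionally on the graph, as in Cao and Lee (2022).

### 2.2 A joint prior based on neighborhoods

For each graph $G$ allowed by $\Theta$, take Lebesgue measure on the diagonal and edge entries of $\Omega$ and multiply it by $p^{-|G|}$, where $|G|$ is the number of edges. Sum over $G$, restrict the eigenvalues to $[\epsilon_0/2,2/\epsilon_0]$, and normalize. This is our spike and slab prior for $\Omega$.

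Given $\Omega$, form the $2p$ vectors
$$
v_j=e_j,\qquad v_{p+j}=\Omega e_j,\qquad 1\le j\le p,
$$
where $e_j$ is the $j$th coordinate vector. Draw $N$ with $P(N=i)=(1-p^{-1})p^{-i}$ for $i\ge0$. Then draw labels $j_1,\dots,j_N$ uniformly from $\{1,\dots,2p\}$ and weights $z_0,\dots,z_N$ from $N(0,1)$, all independently. Set
$$
\beta=z_0\,\Omega e_1+\sum_{i=1}^N z_i\,v_{j_i}. \tag{3}
$$

The vector $\Omega e_j$ is supported on $j$ and its neighbors, and $X_i^T\Omega e_j$ is proportional to the residual of predictor $j$ given the others. The first term of (3) follows the adjustments of Hahn et al. (2018) and Linero (2024), and is needed only for efficient inference on $\beta_1$. The random sum makes the same adjustment available to every coordinate without losing sparsity. The prior does not depend on $s$.

## 3 Posterior Computation

Let $\rho$ be the posterior of $\Omega$ given $X$ alone, under the Gaussian likelihood. Write $w=(\Omega,N,j_1,\dots,j_N,z)$, and let $\Pi_X$ be the product of $\rho$ and the prior of the other components of $w$. The joint posterior is
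$$
\Pi_J(dw\mid Y,X)\ \propto\ \exp\{L_n(\beta)\}\,\Pi_X(dw). \tag{4}
$$
Put $\Xi=X(\Omega e_1,v_{j_1},\dots,v_{j_N})$ and $A=I+\Xi^T\Xi$. The data augmentation of Albert and Chib (1993) gives the following updates.

- Draw each $Z_i$ from $N(X_i^T\beta,1)$, truncated according to $Y_i$.
- Update $N$ and the labels by a birth and death Metropolis step with target proportional to $(2p^2)^{-N}(\det A)^{-1/2}\exp(Z^T\Xi A^{-1}\Xi^TZ/2)$. Then draw $z\sim N(A^{-1}\Xi^TZ,A^{-1})$.
- Propose $\Omega$ from a kernel that is reversible for $\rho$. Accept according to the ratio of the new and old values of $\exp(-\|Z-X\beta\|_2^2/2)$.

**Remark 1.** For large networks, the columns $\omega_j=\Omega e_j$ may be treated as independent parameters. Choose the support of $\omega_j$ uniformly among the sets of size $d+1$ containing $j$. Draw $\omega_j$ uniformly from the ball of radius $2/\epsilon_0$ on that support, and use the generalized likelihood $\exp(n\omega_{jj}-n\omega_j^T\hat\Sigma\omega_j/2)$. This is a columnwise form of the quadratic loss in Zhang and Zou (2014) and Jalali et al. (2020). With the resulting $\rho$, Theorem 4.4 below holds with $r=sd$ and no restriction on the total number of edges. The proof follows Lemma A.2.

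## 4 Theoretical Properties

Let $(\beta_0,\Omega_0)$ be the true parameter, $G_0$ its graph, and $\mathbb E_0$ the corresponding expectation. Write $\|\cdot\|_{\max}$ for the largest absolute entry, and put
$$
\lambda=(\log p/n)^{1/2}.
$$
All quantities except $B$, $\epsilon_0$ and $\alpha$ below may depend on $n$.

**Condition (A1)** (Dimensions) $p\ge n$, $s\ge3$, $d\ge1$ and $g\ge d(d+1)/2$.

**Condition (A2)** (Conditions for the lower bound) The integer $k$ satisfies $1\le k\le (s-2)\wedge d$ and $k\log p=o(n)$. For a constant $0<\alpha<1$ and $c_0=\alpha/48$, the numbers $R,K\ge1$ and $\eta,b\ge0$ satisfy
$$
\eta\le (k^{1/2}nR\log^2p)^{-1},\qquad k^{5/2}n^{1/2}RK\le p^{1-\alpha},\qquad b\,(k\wedge K)\le c_0\log p .
$$

**Condition (A3)** (Condition for the upper bound) With $r=sd+g$, we have $r\log p=o(n^{1/2})$.

Condition (A2) describes the set
$$
\mathcal S(\beta_0)=\{\beta:\ |\beta_2-\beta_{0,2}|\le 1/3,\ \|\beta\|_2\le R,\ |\gamma|\le K\},
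$$
on which any reasonable posterior should concentrate. Two cases are of main interest.

1. *Arbitrary priors.* Let $p\ge n^5$, $k\le n^{1/2}$, $b=0$ and $R=p^{1/50}$. Take the largest allowed $\eta$ and $K=R^2/\eta^2$. The displayed inequalities in (A2) then hold for large $n$ with $\alpha=1/25$, and $|\gamma|\le K$ follows from $\|\beta\|_2\le R$. Every posterior that is $\ell_2$-consistent, however slowly, concentrates on $\mathcal S(\beta_0)$.
2. *Priors with bounded model size.* Let $\eta=0$, $R=O(1)$, $K\le n^{1/4}$ and $k\le n^{1/11}$. The second inequality then holds for large $n$ and all $p\ge n$, with $\alpha=1/50$. The bound on the model size and the coupling used in the theory of Cao and Lee (2022) satisfy these requirements on $K$ and $b$.

Condition (A3) is a sparsity condition of the type used for debiased estimators.

We first describe the difficult parameters. For $S\subset\{3,\dots,p\}$ of size $k$, let $u_S=k^{-1/2}\sum_{j\in S}e_j$ and
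$$
\Omega_S=I_p-e_1e_1^T+(\sqrt2e_1-u_S)(\sqrt2e_1-u_S)^T .
$$
Under $\Omega_S$, predictors $2,\dots,p$ are independent standard normals. The first predictor is $(u_S^TX_i+W_i)/\sqrt2$, where $W_i$ is an independent standard normal. The eigenvalues of $\Omega_S$ are $1$ and $2\pm\sqrt2$, and its graph $G_S$ is a clique on $S\cup\{1\}$. The correlations $(2k)^{-1/2}$ are much larger than $\lambda$, so $S$ is easy to recover from $X$.

Put $T=c_0k^{1/2}\lambda$. For $|a|,|\tau|\le T$, let $\sigma_a=(1+a^2)^{1/2}$ and
$$
\beta^*=\tau e_1+e_2,\qquad \beta^{a,S}=\sigma_a\beta^*+a(\sqrt2u_S-e_1).
$$
Both $(\beta^*,I_p)$ and $(\beta^{a,S},\Omega_S)$ belong to $\Theta$ for large $n$. Their first coefficients are $\tau$ and $\sigma_a\tau-a$. Our first theorem says that they nevertheless produce the same posterior on
$$
\mathcal B=\{\beta:\ |\beta_1|\le2T,\ 1/2\le\beta_2\le2,\ \|\beta\|_2\le R,\ |\gamma|\le K\}.
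$$

**Theorem 4.1** (Measured confounders are ignored). *Suppose conditions (A1) and (A2) hold. There is a joint law of $(S,Y,X,X')$ under which $(Y,X)$ given $S$ follows (1) with parameter $(\beta^{a,S},\Omega_S)$, the pair $(Y,X')$ follows (1) with parameter $(\beta^*,I_p)$, and*
$$
\mathbb E\,\big\|\Pi_{b,G_S}(\cdot\mid\mathcal B,Y,X)-\Pi_0(\cdot\mid\mathcal B,Y,X')\big\|_{\rm TV}\longrightarrow0 .
$$
*The convergence is uniform over $|a|,|\tau|\le T$ and over all priors with $\Pi(\mathcal B)>0$.*

Varying $a$ moves the true first coefficient but not the posterior. This gives the lower bound.

**Theorem 4.2** (Lower bound for all separate or weakly coupled priors). *Suppose conditions (A1) and (A2) hold. Then, uniformly in $\delta>0$,*
$$
\sup_\Pi\ \inf_{(\beta_0,\Omega_0)\in\Theta}\mathbb E_0\,\Pi_{b,G_0}\big(|\beta_1-\beta_{0,1}|\le\delta,\ \beta\in\mathcal S(\beta_0)\mid Y,X\big)\ \le\ \frac{3\delta}{2c_0(k\log p/n)^{1/2}}+o(1).
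$$

The MRF prior in this theorem is supplied with the true graph. When the graph is learned, the same bound therefore applies to the posterior probability that $G=G_0$ and the displayed event both hold.

The next result concerns selection. A posterior that is accurate for independent predictors must make a confident false discovery for dependent ones.

**Corollary 4.3** (False discovery). *Suppose conditions (A1) and (A2) hold, and let $\tau=T/\sigma_T$. Assume that the posterior (2), with $G=G_0$, concentrates on $\mathcal S(\beta_0)$ uniformly over $\Theta$. Assume also that it concentrates on $\{|\beta_1-\tau|\le\tau/2\}$ when the truth is $(\beta^*,I_p)$. Then there are parameters in $\Theta$ with $\beta_{0,1}=0$ under which*
$$
\Pi_{b,G_0}(|\beta_1|\ge\tau/2\mid Y,X)\overset{P}{\longrightarrow}1 .
$$

Theorem 4.2 and Corollary 4.3 also hold for linear regression, where $Z$ is observed, if $k\log p=o(n^{1/2})$. They do not conflict with selection consistency theorems, whose proofs need every nonzero coefficient to exceed a large multiple of $\lambda$.

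We now turn to the joint prior. Let $s_n=\nabla L_n$ be the score and $\Gamma$ the Fisher information for $\beta$ in one observation. Put
$$
\Gamma^{11}=e_1^T\Gamma^{-1}e_1,\qquad \hat\beta_1=\beta_{0,1}+n^{-1}e_1^T\Gamma^{-1}s_n(\beta_0).
$$

**Theorem 4.4** (Optimality of the joint prior). *Suppose conditions (A1) and (A3) hold. There is a constant $M$, depending only on $B$ and $\epsilon_0$, such that the following hold uniformly over $\Theta$.*

*(a) The posterior probability under (4) of the event*
$$
\|\beta-\beta_0\|_{\max}\le M\lambda,\qquad \|\beta-\beta_0\|_2\le Mr^{1/2}\lambda,\qquad \max_j\|(\Omega-\Omega_0)e_j\|_2\le Mr^{1/2}\lambda
$$
*tends to one in probability.*

*(b) The statistic $(n/\Gamma^{11})^{1/2}(\hat\beta_1-\beta_{0,1})$ converges in distribution to $N(0,1)$, and*
$$
\sup_x\Big|\Pi_J\big\{(n/\Gamma^{11})^{1/2}(\beta_1-\hat\beta_1)\le x\mid Y,X\big\}-\Phi(x)\Big|\overset{P}{\longrightarrow}0 .
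$$

On the event in (a), the model $\{j:|\beta_j|>M\lambda\}$ contains no inactive variable and contains every variable with $|\beta_{0,j}|>2M\lambda$, whatever the sizes of the other coefficients. The analogous statement holds for edges at the threshold $Mr^{1/2}\lambda$. By (b), equal-tailed credible intervals for $\beta_1$ have asymptotically exact coverage uniformly over $\Theta$.

The two sides can now be compared. Say that a posterior contracts at rate $\delta_n$ if, for every $M_n\to\infty$, the expected posterior probability of an error above $M_n\delta_n$ tends to zero uniformly over $\Theta$.

**Theorem 4.5** (The cost of separate modeling). *Suppose conditions (A1) and (A3) hold and $p\ge n^5$. Among priors whose posteriors for $\beta$ are $\ell_2$-consistent uniformly over $\Theta$, the optimal contraction rates are as follows. Each rate is attained, and none can be improved in order.*

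| Priors | All coefficients, maximum norm | The coefficient $\beta_1$ |
|---|---|---|
| $\beta$ independent of $\Omega$ | $\{(s\wedge d)\log p/n\}^{1/2}$ | $\{(s\wedge d)\log p/n\}^{1/2}$ |
| Arbitrary joint priors | $(\log p/n)^{1/2}$ | $n^{-1/2}$ |

For $p$ polynomial in $n$, the ratio between the two rows can be as large as $n^{1/8-o(1)}$.

## 5 Discussion

Network priors are usually motivated by a belief that the active variables are connected. Our results give a reason for joint modeling that needs no such belief. The network determines the directions in which omitted weak effects bias a coefficient, and the prior must allow movement in those directions. A separate posterior cannot find them, even though they are evident from the design matrix.

The lower bound has three limits. First, it says nothing about posterior mass outside $\mathcal S(\beta_0)$. We do not know whether a posterior with polynomially diverging $\ell_2$-norm could be accurate in the maximum norm. Second, the exponent in $p\ge n^5$ comes from a discretization and is probably not sharp. Third, the bound concerns the posterior itself. It does not cover priors or post-processing steps that use $X$, which are other ways of bringing in the dependence among predictors.

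It remains open whether an MRF prior with coupling of order $\log p$ can attain the joint rates. We have also not analyzed the mixing time of the sampler in Section 3.

## Appendix A: Proofs

**Notation.** We write $\tilde X_j$ for the $j$th column of $X$, and $\Sigma_0=\Omega_0^{-1}$. Positive constants $c$ and $C$ may change between lines and depend only on constants already fixed. We take $n$ large and argue along arbitrary sequences of parameters and priors, which gives the stated uniformity.

**Score function and Hessian matrix.** Let $\ell(y,t)=\log\Phi\{(2y-1)t\}$, so that $L_n(\beta)=\sum_i\ell(Y_i,X_i^T\beta)$, and let $H_n=-\nabla^2L_n$. The second and third derivatives of $\log\Phi(t)+t^2/2$ are the variance and third central moment of $N(t,1)$ truncated to $(0,\infty)$. This law is log-concave and has variance less than one. Hence
$$
-1\le\ell''<0,\qquad|\ell'''|\le C,\qquad|\ell'(y,t)|\le1+|t| . \tag{5}
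$$

We have $\Gamma=\mathbb E_0\{\psi(X_i^T\beta_0)X_iX_i^T\}$, where $\psi=\phi^2/\{\Phi(1-\Phi)\}$ is positive, bounded and Lipschitz. Let $\sigma^2=\beta_0^T\Sigma_0\beta_0$. For $\zeta\sim N(0,1)$, put $c_1=\mathbb E\psi(\sigma\zeta)$ and $c_2=\mathbb E\{\zeta^2\psi(\sigma\zeta)\}$. Both lie in $[c,C]$. Regressing $X_i$ on $X_i^T\beta_0$ gives
$$
\Gamma=c_1\Sigma_0+(c_2-c_1)\sigma^{-2}\Sigma_0\beta_0\beta_0^T\Sigma_0 .
$$
Thus the eigenvalues of $\Gamma$ lie in $[c,C]$, and
$$
x_j:=\Gamma^{-1}e_j=c_1^{-1}\Omega_0e_j+\theta_j\beta_0,\qquad\theta_j=(c_2^{-1}-c_1^{-1})\beta_{0,j}/\sigma^2 . \tag{6}
$$
Here $|\theta_j|\le C$, because $|c_2-c_1|\le C\sigma$ and $|\beta_{0,j}|\le C\sigma$. If $\beta_0=0$, then $\Gamma=c_1\Sigma_0$ and we take $\theta_j=0$.

### Proof of Theorem 4.1

Hiding many small coefficients at random positions is a familiar device in minimax bounds; see Cai and Guo (2017). Here the full data reveal the positions. The key observation is that, for a fixed value of $\beta_1/\beta_2$, the likelihood involves the first two columns only through one linear combination, and that combination does not reveal them.

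*Step 1: The coupling.* Take $k$ disjoint blocks in $\{3,\dots,p\}$, each of size $m=\lfloor(p-2)/k\rfloor\ge p/(2k)$. Let $J_l$ be uniform on the $l$th block and $S=\{J_1,\dots,J_k\}$. Let $W,U_1,\dots,U_k,\varepsilon,\tilde X'_2,\dots,\tilde X'_p$ be $N_n(0,I_n)$ vectors. All these variables are independent. Put
$$
\bar U=k^{-1/2}\sum_lU_l,\qquad\tilde X_1'=(W+\bar U)/\sqrt2 .
$$
Obtain $X$ from $X'$ by replacing column $J_l$ with $U_l$ for each $l$. Set $Z=X\beta^{a,S}+\varepsilon$ and $Y_i=\mathbb 1(Z_i\ge0)$. Given $S$, the pair $(Y,X)$ has the required law. Moreover,
$$
Z=\sigma_aX'\beta^*+a(\bar U-W)/\sqrt2+\varepsilon . \tag{7}
$$
The sum of the last two terms is $N_n(0,\sigma_a^2I_n)$ and is independent of $X'$. Dividing by $\sigma_a$ shows that $(Y,X')$ follows (1) with parameter $(\beta^*,I_p)$. This pair is independent of $S$.

Let $\mu=\Pi(\cdot\mid\mathcal B)$, and let $\nu$ and $\nu'$ be the two conditional posteriors in the theorem.

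*Step 2: Comparing likelihoods.* For $v\in\mathbb R^n$, write
$$
f(v)=\exp\Big\{\sum_i\ell(Y_i,v_i)\Big\}=\exp\{-D(v)^2/2\},\qquad D(v)\ge0 .
$$
By (5), the nonnegative function $h=-\log f$ has Hessian at most $I_n$. Hence $0\le h(v-\nabla h(v))\le h(v)-\|\nabla h(v)\|_2^2/2$, which shows that $D=(2h)^{1/2}$ is 1-Lipschitz.

Put $\Lambda=n^{1/2}R\log p$. Treating the cases $D(v)\le\Lambda$ and $D(v)>\Lambda$ separately gives, for $0<\vartheta\le1$,
$$
\|v-v'\|_2\le\vartheta/\Lambda\quad\Longrightarrow\quad f(v)\le e^{2\vartheta}f(v')+e^{-\Lambda^2/2}. \tag{8}
$$

Since $D(v)\le(2n)^{1/2}+\|v\|_2$, the expectations of $\int D(X\beta)^2d\mu$ and $\int D(X'\beta)^2d\mu$ are at most $CnR^2$. By Markov's and Jensen's inequalities, with probability tending to one,
$$
\int f(X\beta)\,d\mu\ge e^{-\Lambda^2/8},\qquad\int f(X'\beta)\,d\mu\ge e^{-\Lambda^2/8}. \tag{9}
$$
The matrix $X-X'$ has $k\le n$ nonzero columns, with independent $N(0,2)$ entries. So the event $\mathcal E$ on which (9) holds, $\|\tilde X_1\|_2\le2n^{1/2}$ and $\|X-X'\|_{\rm op}\le5n^{1/2}$ has probability tending to one.

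*Step 3: Fixing the ratio $\beta_1/\beta_2$.* Let $\mathcal T$ be the set of multiples of $(4\Lambda n^{1/2})^{-1}$ in $[-4T,4T]$. Then
$$
|\mathcal T|\le C(kn)^{1/2}R\log^{3/2}p .
$$
For $\beta\in\mathcal B$, let $t(\beta)$ be the point of $\mathcal T$ nearest to $\beta_1/\beta_2$, with a fixed rule for ties, and put
$$
v(\beta)=\beta_2\{\tilde X_2+t(\beta)\tilde X_1\}+\sum_{j\ge3}\beta_j\tilde X_j .
$$
On $\mathcal E$ we have $\|X\beta-v(\beta)\|_2\le1/\Lambda$. For each $t$ with $\mu\{t(\beta)=t\}>0$, let $\nu_t$ be the probability measure proportional to $f(v(\beta))\mathbb 1\{t(\beta)=t\}\mu(d\beta)$. It depends on the data only through
$$
(Y,\ \tilde X_2+t\tilde X_1,\ \tilde X_3,\dots,\tilde X_p). \tag{10}
$$

If $\beta\in\mathcal B$ and $i=|\gamma\cap S|$, then $\gamma^TG_S\gamma\le i(i+1)\le2i(k\wedge K)$. By (A2), the MRF factor therefore lies between $1$ and $p^{2c_0i}$. Define
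$$
F(\beta)=p^{2c_0|\gamma\cap S|}\,\mathbb 1(\gamma\cap S\ne\emptyset).
$$
On $\mathcal E$, (8) and (9) give $\int f(v(\beta))d\mu\le(e^2+1)\int f(X\beta)d\mu$. Applying (8) in the other direction to the numerator yields
$$
\nu(\gamma\cap S\ne\emptyset)\le\frac{\int F(\beta)f(X\beta)\,d\mu}{\int f(X\beta)\,d\mu}\le C\sum_{t}\int F\,d\nu_t+p^{2c_0k}e^{-3\Lambda^2/8}. \tag{11}
$$
The last term tends to zero because $k\log p=o(n)$.

*Step 4: The measure $\nu_t$ does not find $S$.* Fix $t$, and put $\kappa_1=t/\sqrt2$ and $\kappa_2=(\sigma_a\tau+a-\sigma_at)/\sqrt2$. Then $\kappa^2:=\kappa_1^2+\kappa_2^2\le36T^2$. Define
$$
\xi_1=\tilde X_2+\kappa_1\bar U,\qquad\xi_2=\varepsilon+\kappa_2\bar U .
$$
Direct substitution gives
$$
\tilde X_2+t\tilde X_1=\xi_1+tW/\sqrt2,\qquad Z=\sigma_a\xi_1+\xi_2+(\sigma_a\tau-a)W/\sqrt2 .
$$
So (10) is a function of $(\xi_1,\xi_2)$ and $O=(W,\tilde X_3,\dots,\tilde X_p)$, and this function does not involve $J=(J_1,\dots,J_k)$. The array $O$ is standard normal and independent of $J$. Given $(J,O)$, the pair $(\xi_1,\xi_2)$ is normal with identity covariance and mean $(\kappa_1\bar U,\kappa_2\bar U)$, where $\bar U=k^{-1/2}\sum_l\tilde X_{J_l}$.

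Let $P$ be the joint law of $(J,O,\xi_1,\xi_2)$ and a draw $\beta$ from $\nu_t$. Fix a nonempty $I\subset\{1,\dots,k\}$. Define $Q$ in the same way as $P$, but omit the terms $l\in I$ from the conditional mean. Under $Q$, the positions $(J_l)_{l\in I}$ are independent of $\beta$, so
$$
Q(J_l\in\gamma\text{ for all }l\in I)\le(K/m)^{|I|}.
$$

The squared distance between the two conditional means has the law of $\kappa^2(|I|/k)\chi_n^2$. Take $q=8/\alpha$. Since $\kappa\to0$,
$$
\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^q=\Big\{1-\frac{q(q-1)\kappa^2|I|}{k}\Big\}^{-n/2}\le\exp\Big(\frac{nq^2\kappa^2|I|}{k}\Big)\le p^{36q^2c_0^2|I|}.
$$
Now $36qc_0^2=1/q=\alpha/8$ and $m/K\le p$. Hölder's inequality therefore gives
$$
P(J_l\in\gamma\text{ for all }l\in I)\le p^{36qc_0^2|I|}(K/m)^{(1-1/q)|I|}\le(p^{\alpha/4}K/m)^{|I|}.
$$
Multiply by $p^{2c_0|I|}$ and sum over nonempty $I$. Since $2c_0\le\alpha/4$ and $kp^{\alpha/2}K/m\to0$,
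$$
\mathbb E\int F\,d\nu_t\le(1+p^{\alpha/2}K/m)^k-1\le Ck^2Kp^{\alpha/2-1}.
$$
By (A2), the sum of these bounds over $t\in\mathcal T$ is at most $Cp^{-\alpha/2}\log^{3/2}p$. Hence (11) gives $\mathbb E\nu(\gamma\cap S\neq\emptyset)\to0$. Also $\mathbb E\nu'(\gamma\cap S\ne\emptyset)\le kK/m\to0$, because $\nu'$ is independent of $S$.

*Step 5: Conclusion.* If $\gamma\cap S=\emptyset$, the MRF factor equals one, and on $\mathcal E$,
$$
\|X\beta-X'\beta\|_2\le5(nk)^{1/2}\eta\le\vartheta/\Lambda,\qquad\vartheta=5/\log p .
$$
Let $f_1(\beta)=e^{b\gamma^TG_S\gamma}f(X\beta)$ and $f_2(\beta)=f(X'\beta)$ be the unnormalized $\mu$-densities of $\nu$ and $\nu'$. By (8), on $\{\gamma\cap S=\emptyset\}$ we have $|f_1-f_2|\le(e^{2\vartheta}-1)(f_1+f_2)+e^{-\Lambda^2/2}$. Thus, on $\mathcal E$,
$$
\begin{aligned}
\|\nu-\nu'\|_{\rm TV}&\le\frac{\int|f_1-f_2|\,d\mu}{\max(\int f_1d\mu,\int f_2d\mu)}\\
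&\le\nu(\gamma\cap S\ne\emptyset)+\nu'(\gamma\cap S\ne\emptyset)+2(e^{2\vartheta}-1)+e^{-3\Lambda^2/8}.
\end{aligned}
$$
The expectation of the right side tends to zero. None of the bounds depends on $\Pi$, $a$ or $\tau$. ∎

### Proof of Theorem 4.2

We may assume $\delta\le T$. Take $\tau=0$, so that $\beta_1^{a,S}=-a$. For the truth $(\beta^{a,S},\Omega_S)$, the event in the theorem is contained in
$$
\mathcal B_a=\mathcal B\cap\{|\beta_1+a|\le\delta\}.
$$
If $\Pi(\mathcal B)=0$, there is nothing to prove. Otherwise, choose at least $2T/(3\delta)$ values of $a$ in $[-T,T]$, spaced $3\delta$ apart. The corresponding sets $\mathcal B_a$ are disjoint, and the law of $\nu'$ does not depend on $a$. Hence one of these values has $\mathbb E\nu'(\mathcal B_a)\le3\delta/(2T)$. For that value, Theorem 4.1 gives
$$
\mathbb E\,\Pi_{b,G_S}(\mathcal B_a\mid Y,X)\le\mathbb E\nu(\mathcal B_a)\le3\delta/(2T)+o(1).
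$$
The left side is an average over $S$, so the bound holds for some fixed $S$. ∎

### Proof of Corollary 4.3

Take $a=T$, so that $\beta_1^{a,S}=0$. The assumptions at $(\beta^*,I_p)$ imply $\Pi(\mathcal B)>0$ and $\mathbb E\nu'(|\beta_1|<\tau/2)\to0$. By Theorem 4.1, the same limit holds for $\nu$ along some fixed choice of $S$.

The set $\mathcal S(\beta^{a,S})\cap\{|\beta_1|<\tau/2\}$ lies in $\mathcal B$, so its posterior probability tends to zero. By assumption, so does that of the complement of $\mathcal S(\beta^{a,S})$. ∎

*The linear model.* Use $D(v)=\|Z-v\|_2$ and replace $Y$ by $Z$ in (10). This $D$ is 1-Lipschitz and satisfies the same moment bounds, so Steps 2–5 apply. By (7), the Kullback–Leibler divergence of the law of $(Z,X')$ from the linear model with parameter $(\beta^*,I_p)$ is at most $Cn(\sigma_a-1)^2\le CnT^4$. This tends to zero when $k\log p=o(n^{1/2})$, and the last two proofs then apply with an additional $o(1)$ term.

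### Proof of Theorem 4.4

For $M>0$, let $\mathcal A_M$ be the set of $w$ satisfying
$$
N\le Ms,\quad\|z\|_2^2\le Ms\log p,\quad\max_j\|(\Omega-\Omega_0)e_j\|_2\le Mr^{1/2}\lambda,\quad\|\beta-\beta_0\|_2\le Mr^{1/2}\lambda .
$$
By Lemma A.3, we can fix $M$ so that the posterior probability of $\mathcal A_M$ tends to one. On $\mathcal A_{2M}$, the vector $\beta$ has at most $(N+1)(d+1)=O(r)$ nonzero entries. We work on the event of Lemma A.1, with its constant $C_0$ large enough that all directions used below are sparse.

Parts (b) and (c) of that lemma show that, on $\mathcal A_{2M}$ and for all sparse $v$,
$$
|v^T\{s_n(\beta)-s_n(\beta_0)+n\Gamma(\beta-\beta_0)\}|\le Cr\log p\,\|v\|_2,\qquad|v^Ts_n(\beta)|\le Cnr^{1/2}\lambda\|v\|_2 . \tag{12}
$$
By (6), $x_j$ is sparse and bounded. Hence, uniformly in $j$,
$$
n(\beta_j-\beta_{0,j})=x_j^Ts_n(\beta_0)-x_j^Ts_n(\beta)+o(n^{1/2}). \tag{13}
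$$
It remains to control $x_j^Ts_n(\beta)$ under the posterior. We use two transformations of $w$.

*Step 1: Adding one term.* Fix $j\le2p$. Appending the label $j$ with weight $y$ to $w$ is injective in $(w,y)$. It multiplies the $\Pi_X$-density by $(2p^2)^{-1}\phi(y)$ and changes $\beta$ to $\beta+yv_j$. Therefore
$$
\int e^{L_n(\beta)}d\Pi_X\ge\frac1{2p^2}\iint e^{L_n(\beta+yv_j)}\phi(y)\,dy\,d\Pi_X .
$$
By (5), for every $\beta$,
$$
L_n(\beta+yv_j)\ge L_n(\beta)+y\,v_j^Ts_n(\beta)-y^2\|Xv_j\|_2^2/2 .
$$
By Lemma A.1(a), $1+\|Xv_j\|_2^2\le C_2n$ for a constant $C_2$ and every $\Omega$ in the support of the prior. Integrating over $y$ gives
$$
\int\exp\Big[\frac{\{v_j^Ts_n(\beta)\}^2}{2C_2n}\Big]\,\Pi_J(dw\mid Y,X)\le2p^2(C_2n)^{1/2}.
$$
Markov's inequality and a union bound show that, with posterior probability tending to one,
$$
\max_{j\le2p}|v_j^Ts_n(\beta)|\le(10C_2)^{1/2}n\lambda . \tag{14}
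$$

*Step 2: Shifting and rescaling.* This step follows the change of variables method of Castillo and Rousseau (2015). For bounded deterministic $t_1,t_2$, let $v=t_1\Omega_0e_1+t_2\beta_0$. Let $\Psi$ be the map that multiplies $z$ by $e^{t_2/\sqrt n}$ and then adds $t_1/\sqrt n$ to $z_0$. It changes $\beta$ by
$$
\Delta=(e^{t_2/\sqrt n}-1)\beta+t_1n^{-1/2}\Omega e_1 .
$$
On $\mathcal A_{2M}$ we have $\|n^{1/2}\Delta-v\|_2\le Cr^{1/2}\lambda$. By (12), replacing $\Delta^Ts_n(\beta)$ with $n^{-1/2}v^Ts_n(\beta)$ incurs an error $O(r\log p/n^{1/2})=o(1)$. Taylor's theorem and Lemma A.1(c) thus give
$$
L_n(\beta+\Delta)-L_n(\beta)=n^{-1/2}v^Ts_n(\beta)-v^T\Gamma v/2+o(1)
$$
uniformly on $\mathcal A_{2M}$.

The Jacobian of $\Psi$ times the ratio of prior densities is
$$
\exp\big[O\{(1+N+\|z\|_2^2)/n^{1/2}\}\big]=1+o(1).
$$
On $\mathcal A_M$, the inverse map changes $\beta$ by $O(n^{-1/2})=o(\lambda)$ and $\|z\|_2^2$ by $o(1)$. Hence $\Psi(\mathcal A_{2M})\supset\mathcal A_M$. Changing variables in the posterior probability of $\Psi(\mathcal A_{2M})$ gives
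$$
\int_{\mathcal A_{2M}}\exp\{n^{-1/2}v^Ts_n(\beta)-v^T\Gamma v/2\}\,\Pi_J(dw\mid Y,X)\overset{P}{\longrightarrow}1 . \tag{15}
$$
Taking $v=\pm\beta_0$ and applying Markov's inequality shows that, with posterior probability tending to one,
$$
|\beta_0^Ts_n(\beta)|\le n\lambda . \tag{16}
$$

*Step 3: Proof of (a).* By (6),
$$
x_j^Ts_n(\beta)=c_1^{-1}(\Omega e_j)^Ts_n(\beta)+c_1^{-1}\{(\Omega_0-\Omega)e_j\}^Ts_n(\beta)+\theta_j\beta_0^Ts_n(\beta).
$$
By (14), (12) and (16), the three terms are $O(n\lambda)$, $O(r\log p)$ and $O(n\lambda)$, uniformly in $j$. Equation (13) and Lemma A.1(b) now give $\|\beta-\beta_0\|_{\max}\le C\lambda$. The other two bounds are part of the definition of $\mathcal A_M$.

*Step 4: Proof of (b).* By (6), we may take $v=t(\Gamma^{11})^{-1/2}x_1$ in (15) for any fixed $t$, and then $v^T\Gamma v=t^2$. Thus, under the posterior conditioned on $\mathcal A_{2M}$, the moment generating function of
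$$
\xi=(n\Gamma^{11})^{-1/2}x_1^Ts_n(\beta)
$$
converges in probability to $e^{t^2/2}$ at each $t$. Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, and hence for all $t$ by convexity. It follows that the posterior distribution function of $\xi$ converges uniformly to $\Phi$ in probability.

By (13), $(n/\Gamma^{11})^{1/2}(\beta_1-\hat\beta_1)=-\xi+o(1)$ on $\mathcal A_{2M}$, which proves the posterior statement. Finally, $x_1^Ts_n(\beta_0)$ is a sum of $n$ independent centered variables with variance $\Gamma^{11}$ and bounded third moments. Lyapunov's theorem gives the statement about $\hat\beta_1$. ∎

### Proof of Theorem 4.5

*Joint priors.* Theorem 4.4 gives both upper bounds and $\ell_2$-consistency. For the lower bounds, take $\Omega_0=I_p$. The Kullback–Leibler divergence between the laws at $\beta$ and $\beta'$ is at most $n\|\beta-\beta'\|_2^2/2$, which is its value when $Z$ is observed. Apply Fano's inequality to $\{\lambda e_j/2:j\le p\}$ and the two-point bound to $\{0,n^{-1/2}e_1\}$. These show that no randomized estimator, and in particular no posterior draw, improves on the rates $\lambda$ and $n^{-1/2}$.

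*Separate priors.* Take $k=(s-2)\wedge d$, which is of the same order as $s\wedge d$. By (A3), case 1 of condition (A2) applies. Theorem 4.2 then gives both lower bounds.

For attainment, delete the term $z_0\Omega e_1$ from (3) and draw the labels from $\{1,\dots,p\}$ only. The resulting prior is separate. By Lemma A.3, its posterior has $\ell_2$-error $O(s^{1/2}\lambda)$. Step 1 of the previous proof applies for $j\le p$, and Step 2 applies with $t_1=0$. Hence, with posterior probability tending to one, $\|s_n(\beta)\|_{\max}\le Cn\lambda$ and (16) holds. Since $\|\Omega_0e_j\|_1\le(d+1)^{1/2}/\epsilon_0$, equations (6) and (13) give $\|\beta-\beta_0\|_{\max}\le Cd^{1/2}\lambda$. The smaller of the two bounds is $C(s\wedge d)^{1/2}\lambda$. ∎

### Auxiliary lemmas

**Lemma A.1.** *Suppose conditions (A1) and (A3) hold. Fix $C_0$, and call a vector sparse if it has at most $C_0r$ nonzero entries. With probability tending to one, the following hold for all sparse $u,v,h$:*

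*(a) $\|\hat\Sigma-\Sigma_0\|_{\max}\le C\lambda$ and $\|Xv\|_2^2\le Cn\|v\|_2^2$;*

*(b) $\|s_n(\beta_0)\|_{\max}+\max_j|x_j^Ts_n(\beta_0)|\le Cn\lambda$;*

*(c) $|u^T\{H_n(\beta_0+h)-n\Gamma\}v|\le Cn(r^{1/2}\lambda+\|h\|_2)\|u\|_2\|v\|_2$.*

*Proof.* By (5), each entry in (b) and each entry of $n(\hat\Sigma-\Sigma_0)$ is a sum of independent centered variables with bounded sub-exponential norms. Bernstein's inequality and a union bound give (b) and the first part of (a). The second part follows because $r\lambda\to0$.

For (c), write $H_n(\beta_0)=\sum_iV_iV_i^T$, where $V_i=|\ell''(Y_i,X_i^T\beta_0)|^{1/2}X_i$. These vectors are independent and uniformly sub-Gaussian, with second moment matrix $\Gamma$. On any fixed set of $m$ coordinates, Theorem 5.39 and Remark 5.40 of Vershynin (2012) bound the operator norm of $H_n(\beta_0)/n-\Gamma$ by $\max(\delta,\delta^2)$, where $\delta=(Cm^{1/2}+t)/n^{1/2}$, with probability at least $1-2e^{-ct^2}$. Take $t=C(r\log p)^{1/2}$ and a union bound over supports of size at most $2C_0r$. This proves (c) for $h=0$.

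For general $h$, (5) and Hölder's inequality give
$$
|u^T\{H_n(\beta_0+h)-H_n(\beta_0)\}v|\le C\|Xu\|_3\|Xv\|_3\|Xh\|_3 .
$$
For a fixed unit vector $v$, the variable $\|Xv\|_3$ has mean at most $Cn^{1/3}$ and is a $C$-Lipschitz function of a standard normal vector. Gaussian concentration and a $1/2$-net on each support bound its supremum over sparse unit vectors by $C\{n^{1/3}+(r\log p)^{1/2}\}=O(n^{1/3})$. This proves (c). ∎

**Lemma A.2.** *Suppose conditions (A1) and (A3) hold. For every $C_3>0$ there is $M$ such that, on the event of Lemma A.1(a),*
$$
\rho\big\{\max_j\|(\Omega-\Omega_0)e_j\|_2>Mr^{1/2}\lambda\big\}\le p^{-C_3r}.
$$

*Proof.* Fix a graph $G$ and an index $j$. Let $V$ consist of $j$ and all endpoints of edges of $G$ or $G_0$, so that $|V|\le4g+1$. A matrix with graph $G$ or $G_0$ is the direct sum of a block $\Omega_V$ and a diagonal matrix. The likelihood, the prior and the eigenvalue restriction all factor accordingly. The diagonal part contributes the same integral for $G$ and $G_0$, so it cancels when we compare them.

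Put $\Delta=\Omega_V-\Omega_{0,V}$, which has at most $8g+1$ nonzero entries. The log-likelihood ratio of the block is
$$
\frac n2\{\log\det\Omega_V-\log\det\Omega_{0,V}-{\rm tr}(\Sigma_{0,V}\Delta)\}-\frac n2{\rm tr}\{(\hat\Sigma-\Sigma_0)_V\Delta\}.
$$
By the eigenvalue bounds, the first term lies between $-Cn\|\Delta\|_F^2$ and $-cn\|\Delta\|_F^2$. The second has absolute value at most $Cnr^{1/2}\lambda\|\Delta\|_F$. For large $M$, the log ratio is therefore at most $-cM^2r\log p$ whenever column $j$ violates the bound. The set of allowed blocks has Lebesgue measure at most $(4/\epsilon_0)^{5g+1}$.

On the other hand, consider the blocks with graph $G_0$ whose free entries are within $n^{-2}$ of the truth. They satisfy the eigenvalue restriction and have log-likelihood ratio at least $-1$. Their unnormalized prior mass is at least $p^{-g}n^{-2(5g+1)}$.

Thus the $\rho$-probability that the graph is $G$ and column $j$ violates the bound is at most $p^{Cr-cM^2r}$. There are at most $p^{2g+1}$ pairs $(G,j)$, and the result follows for large $M$. ∎

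*Proof of Remark 1.* At $\omega_j=\Omega_0e_j+\Delta$, the generalized log-likelihood ratio is
$$
-n\Delta^T\hat\Sigma\Delta/2-n\Delta^T(\hat\Sigma\Omega_0-I_p)e_j ,
$$
where $\Delta$ has at most $2d+2$ nonzero entries. Bernstein's inequality gives $\|\hat\Sigma\Omega_0-I_p\|_{\max}\le C\lambda$ with probability tending to one, and we add this bound to Lemma A.1(a). The two terms then obey the same bounds as in the preceding proof, with $r=sd$. The ball $\|\Delta\|_2\le n^{-2}$ has prior probability at least $p^{-Cd}$. A union bound over $j$ gives the conclusion of Lemma A.2. The rest of the proof of Theorem 4.4 uses only this conclusion and the fact that each column is bounded and has at most $d+1$ nonzero entries. ∎

**Lemma A.3.** *Suppose conditions (A1) and (A3) hold. For some constant $M$, $\Pi_J(\mathcal A_M\mid Y,X)\to1$ in probability. The same holds for the separate prior in the proof of Theorem 4.5, with the condition on $\Omega$ deleted and with $\|\beta-\beta_0\|_2\le Ms^{1/2}\lambda$.*

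*Proof.* Consider the event that the labels list the support of $\beta_0$, each weight is within $n^{-2}$ of the corresponding coefficient, and $|z_0|\le n^{-2}$. Its $\Pi_X$-probability is at least $p^{-Cs}$. On it, $\beta-\beta_0$ is sparse and has norm at most $Cs^{1/2}n^{-2}$, whatever the value of $\Omega$. Lemma A.1 then gives $L_n(\beta)-L_n(\beta_0)\ge-1$. Hence, with probability tending to one,
$$
\int e^{L_n(\beta)-L_n(\beta_0)}\,d\Pi_X\ge p^{-C_1s}, \tag{17}
$$
where $C_1$ depends only on $B$.

Given $X$, the likelihood ratio has expectation one for each $w$. By Fubini's theorem and (17), any fixed set whose $\Pi_X$-probability is $o(p^{-C_1s})$ on the event of Lemma A.1(a) has posterior probability tending to zero. Put $M_1=C_1+1$. Then
$$
\Pi_X(N>M_1s)\le p^{-M_1s},\qquad\Pi_X(N\le M_1s,\ \|z\|_2^2>Ms\log p)\le2^{(M_1s+1)/2}p^{-Ms/4}.
$$
Together with Lemma A.2, these bounds establish the first three conditions in $\mathcal A_M$ for large $M$.

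When $N\le M_1s$, the vector $h=\beta-\beta_0$ has $O(r)$ nonzero entries, with a constant that does not depend on $M$. For any such vector with $\|h\|_2=Mr^{1/2}\lambda=o(1)$, Lemma A.1 gives
$$
L_n(\beta_0+h)-L_n(\beta_0)\le Cnr^{1/2}\lambda\|h\|_2-cn\|h\|_2^2\le-\tfrac c2M^2r\log p
$$
once $M$ is large. By concavity, the last bound also holds for larger $\|h\|_2$. Comparing with (17) establishes the fourth condition.

For the separate prior, $h$ has $O(s)$ nonzero entries, so the last argument applies with $s$ in place of $r$. ∎
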